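# Hidden dependence in relief prepositioning networks under uncorrelated demand uncertainty

Claude

*Autonomous unpublished manuscript*

**Keywords:** Humanitarian relief network design; Moment-based distributionally robust optimization; Semidefinite relaxation; Rademacher–Menshov inequality

## Abstract

Moment-based models of relief prepositioning describe the dependence among affected areas by a covariance matrix. We ask how much harmful dependence remains when all covariances are zero. We fix an inventory plan on a bipartite network with $n$ areas, whose nonnegative demands have known means and variances, and study the worst-case expected unmet demand. Uncorrelated demand can be worse than independent demand by a factor of order $n$, and by no more. This factor already arises from *shared volatility*, in which demands are independent given a scenario that leaves their means unchanged. We then bound all remaining dependence. If the stock within reach of each area is at most $\Delta\ge1$ times its mean demand, uncorrelated demand is worse than shared volatility by a factor $O(\Delta\log^2 n)$, and $\log^2 n$ is necessary for $\Delta=2$. On any network, a plan that loses a fraction $\varepsilon$ of demand under shared volatility loses at most $3\sqrt{\varepsilon\ln(3/\varepsilon)}$ under uncorrelated demand, and the exponent $1/2$ is optimal. Both bounds hold for the standard semidefinite relaxation, and therefore limit its error. The first extends to one-factor covariance matrices with nonnegative loadings and coefficients of variation at most one.

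## 1. Introduction

Relief materials must be placed before anyone knows where a disaster will strike. Once it strikes, each warehouse can help only the areas that it reaches, and the shortage depends on which areas are in need together. Historical records are usually too short to reveal this joint behaviour.

Zhang and Chen (2023) address the difficulty with distributionally robust optimization. They argue that assuming spatial independence is too optimistic, and they protect the network against every nonnegative demand distribution with a given mean and covariance matrix. To measure the value of correlation information, they compare their model with a mean–variance benchmark, which they solve by setting all covariances to zero.

Zero covariance, however, is not independence. The benchmark still guards against every kind of dependence that second moments cannot detect. This leads to our question: **how much unmet demand can such hidden dependence cause, and what form does it take?**

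One form is easy to describe. Some disasters make the needs of all areas erratic and others leave them predictable, although the expected needs are the same. We call this shared volatility. It creates no correlation. Our main results bound the harm that all other hidden dependence can add to it. For nonnegative uncorrelated demands and a given plan, our contributions are as follows.

1. We show that the largest ratio between the uncorrelated and the independent worst case is $\Theta(n)$, and that shared volatility attains this order (Propositions 1 and 4).
2. We prove a Rademacher–Menshov inequality for networks. If each area reaches at most $\Delta\ge 1$ times its mean demand in stock, the uncorrelated worst case is within $O(\Delta\log^2n)$ of the shared-volatility worst case. For bounded $\Delta\ge2$ this order is exact (Propositions 2 and 5).
3. We prove a square-root law for the unmet fraction of demand. It holds on every network, does not involve $n$, and is tight up to the square root of a logarithm (Propositions 3 and 6).
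4. We obtain the upper bounds in 2 and 3 by rounding the semidefinite relaxation that Zhang and Chen (2023) solve, so they are also accuracy guarantees for it. The bound in 2 extends to the equicorrelated demand from which their experimental data are drawn (Proposition 7).

We keep the settings of their model: warehouses and roads survive the disaster, roads have unlimited capacity, and transportation is free.

Section 2 reviews related work. Section 3 presents the model and the upper bounds, and Section 4 gives the networks that show their sharpness. Section 5 contains extensions and Section 6 concludes. All proofs are in the Appendix.

**Notations.** We write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$, $x^-=(-x)^+$ and $x(S)=\sum_{j\in S}x_j$. Random variables carry a tilde. Throughout, $\ell=1+\lfloor\log_2n\rfloor$.

## 2. Literature review

### 2.1. Inventory networks under moment information

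Scarf (1958) solved the single-location problem with known mean and variance. Natarajan et al. (2011) represented multivariate moment bounds by completely positive programs. Yan et al. (2018) applied this representation to sparse network design, and Zhang and Chen (2023) to relief prepositioning. These programs are solved through a semidefinite relaxation. We know of no published multiplicative bound on its error in the unmet demand.

Govindarajan et al. (2021) studied the multi-location newsvendor with known mean and covariance. The closest approximation result is that of Foussoul and Goyal (2024). For uncorrelated demands with bounded coefficients of variation and metric shipping costs, they find a plan whose total cost is within $O(\log^4n)$ of optimal. In their model every location can serve every other. We allow any bipartite network and bound the unmet demand of each given plan, which may be a tiny part of its cost. Neither result implies the other. Wang and Zhang (2015) gave mean–variance bounds for chains under independent demand.

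### 2.2. Uncorrelated versus independent random variables

Rademacher (1922) and Menshov (1923) showed that Kolmogorov's $L^2$ maximal inequality holds for orthogonal variables with an extra factor $\log^2n$, and Menshov showed that this factor is necessary. Their inequality concerns intervals of a line. Here the intervals are replaced by the cuts of an arbitrary network.

Agrawal et al. (2012) compared independence with arbitrary dependence. For pairwise independent requests, Gupta et al. (2024) gave constant-factor contention resolution schemes for transversal matroids, and Dughmi et al. (2024) ruled such schemes out for general matroids. For a network, a constant factor ensures that a constant fraction of demand is served. It does not compare the unserved parts when these are small, which is the case of interest in relief.

Our proofs borrow several tools. Besides Rademacher–Menshov chaining, we use the nearest-neighbour contraction of Borůvka (1926), disjoint-ball bounds as in the analysis of Steiner trees (Imase & Waxman, 1991), and squared-distance triangle inequalities as in Arora et al. (2009). Our chain instance adapts the classical Hilbert-kernel form of Menshov's example. Our grid instance uses the classical parity construction of pairwise independent variables.

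## 3. Hidden dependence in a relief network

### 3.1. The model

There are $m$ warehouses, $n$ areas and a set $\mathcal E$ of roads between them. Let $N(S)$ be the set of warehouses adjacent to a set $S$ of areas, and let $\Gamma(i)$ be the set of areas adjacent to warehouse $i$. For stock $y\ge0$ and demand $d\ge0$, the max-flow min-cut theorem gives the unmet demand

$$g(y,d)=\max_{S\subseteq[n]}\{d(S)-y(N(S))\}.\tag{1}$$

This function is convex and nondecreasing in $d$, and $0\le g(y,d)\le d([n])$.

Demand $\tilde d$ is nonnegative, with means $\mu_j>0$ and variances $\sigma_j^2>0$. It has *shared volatility* if there is a random scenario given which the $\tilde d_j$ are independent with means $\mu_j$. We define three suprema of $\mathbb E\,g(y,\tilde d)$ over distributions with these means and variances:

- $L_{\rm ind}(y)$, over independent demands;
- $L_{\rm vol}(y)$, over demands with shared volatility;
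- $L_{\rm unc}(y)$, over uncorrelated demands.

Each class contains the preceding one. The quantity $L_{\rm unc}$ is the second-stage cost of Zhang and Chen (2023) for the second-moment matrix $\Sigma=\mu\mu^\top+\mathrm{Diag}(\sigma^2)$. We omit the argument $y$ when it is clear, and set

$$\Delta=\max\Big\{1,\ \max_j\frac{y(N(\{j\}))}{\mu_j}\Big\},\qquad M=\sum_j\mu_j,\qquad B=\sum_j\min\Big\{\frac{\sigma_j^2}{\mu_j},\ \mu_j\Big\}.$$

We call $\Delta$ the *reach* of the plan.

**Lemma 1** (*Basic properties*).

(a) $L_{\rm ind}$ and $L_{\rm vol}$ are unchanged if the variances are only required to be at most $\sigma_j^2$.

(b) If $\tilde d$ has shared volatility and variances at most $K\sigma_j^2$, where $K\ge1$, then $\mathbb E\,g(y,\tilde d)\le KL_{\rm vol}$.

(c) There are $\alpha\ge0$ and $\lambda\in\mathbb R^n_+$ with $\alpha+\sum_j\lambda_j\sigma_j^2=L_{\rm vol}$ such that every $\tilde d$ with shared volatility and finite variances satisfies
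$$\mathbb E\,g(y,\tilde d)\le\alpha+\sum_j\lambda_j\operatorname{Var}\tilde d_j.$$

(d) $B\le6\Delta L_{\rm ind}$.

### 3.2. The semidefinite relaxation

We write the relaxation in vector form. Its variables are vectors $\mathbf e,\mathbf D_j,\mathbf U_i,\mathbf V_j$ in a Euclidean space. Let $\mathcal K$ consist of all $\mathbf U_i$, $\mathbf V_j$, $\mathbf e-\mathbf U_i$ and $\mathbf e-\mathbf V_j$, together with $\mathbf U_i-\mathbf V_j$ for $(i,j)\in\mathcal E$. Then

$$L_{\rm sdp}(y)=\max\ \sum_j\langle\mathbf D_j,\mathbf V_j\rangle-\sum_iy_i\langle\mathbf U_i,\mathbf e\rangle\tag{2}$$

subject to the following constraints:

- (R1) $\|\mathbf e\|=1$, $\langle\mathbf D_j,\mathbf e\rangle=\mu_j$ and $\langle\mathbf D_j,\mathbf D_k\rangle=\Sigma_{jk}$.
- (R2) $\|\mathbf W\|^2=\langle\mathbf W,\mathbf e\rangle$ for all $\mathbf W\in\mathcal K$.
- (R3) Any two vectors among $\mathbf e$, the $\mathbf D_j$ and the members of $\mathcal K$ have a nonnegative inner product.

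For fixed $y$, this is the conic dual of the program that Zhang and Chen (2023) obtain by replacing the copositive cone with sums of a positive semidefinite and a nonnegative matrix. Their program is strictly feasible: in their notation, take $\theta$ and $\Xi$ to be large multiples of the all-ones vector and the identity, and then take $\tau$ large. Hence the two values agree.

Any admissible distribution gives a feasible solution in $L^2$. Take $\mathbf e=1$ and $\mathbf D_j=\tilde d_j$, and let $\mathbf V_j$ and $\mathbf U_i$ indicate $j\in S$ and $i\in N(S)$ for a maximizer $S$ of (1). Therefore

$$L_{\rm ind}\le L_{\rm vol}\le L_{\rm unc}\le L_{\rm sdp}\le M.$$

### 3.3. Bounds on hidden dependence

**Proposition 1** (*Independence*). For every network and plan, $L_{\rm unc}\le6nL_{\rm ind}$.

Section 4.1 shows that the factor $n$ is necessary even for $L_{\rm vol}$ and $\Delta=2$. Once shared volatility is allowed for, the gap becomes much smaller.

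**Proposition 2** (*Rademacher–Menshov inequality for networks*). For every network and plan,
$$L_{\rm sdp}\le16\ell^2L_{\rm vol}+4\ell^2B\le40\,\Delta\,\ell^2L_{\rm vol}.$$

In particular, the relaxation overestimates $L_{\rm unc}$ by a factor of at most $40\Delta\ell^2$, however small $L_{\rm unc}$ is. The next bounds involve neither $n$ nor $\Delta$.

**Proposition 3** (*Stock margin and square-root law*). For every network and plan, the following hold.

(a) For $0<\delta\le1$,
$$L_{\rm sdp}((1+\delta)y)\le\frac{9}{4\delta}\ln\Big(\frac3\delta\Big)L_{\rm vol}(y).$$

(b) With $\varepsilon=L_{\rm vol}(y)/M$,
$$L_{\rm sdp}(y)/M\le3\sqrt{\varepsilon\ln(3/\varepsilon)}.$$

(c) If $\sigma_j\ge\kappa\mu_j$ for all $j$, where $0<\kappa\le1$, then
$$L_{\rm sdp}\le\frac3\kappa\sqrt{6\Delta\ln(18\Delta/\kappa^2)}\;L_{\rm vol}.$$

Part (a) has a practical reading. A fixed percentage of extra stock reduces the effect of all dependence beyond shared volatility to a constant factor, on a network of any size.

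### 3.4. Rounding the relaxation

Fix a feasible solution of (2), and put

$$u_i=\langle\mathbf U_i,\mathbf e\rangle,\qquad v_j=\langle\mathbf V_j,\mathbf e\rangle,\qquad\mathbf X_j=\mathbf D_j-\mu_j\mathbf e,\qquad F=y^\top u-\mu^\top v.$$

By (R3), $u_i,v_j\in[0,1]$, $v_j\le u_i$ on each road, and $0\le\langle\mathbf D_j,\mathbf V_j\rangle\le\mu_j$. The $\mathbf X_j$ are orthogonal with norms $\sigma_j$, and the objective of (2) equals $\sum_j\langle\mathbf X_j,\mathbf V_j\rangle-F$.

Add a root $o$ to the network and join it to every node. For a node $a$, let $\mathbf W_a$ be $\mathbf U_i$, $\mathbf V_j$ or $\mathbf 0$ according as $a$ is warehouse $i$, area $j$ or the root. Let $p_a=\langle\mathbf W_a,\mathbf e\rangle$. Give each edge $ab$ the length $|p_a-p_b|$, and let $\operatorname{dist}$ be the shortest-path distance. With $\alpha$ and $\lambda$ from Lemma 1(c), define weights $w_j$ and a number $\Pi$ by

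$$1/w_j=4\lambda_j+1/\mu_j,\qquad\Pi=8\alpha+4F.$$

**Lemma 2** (*Packing*).

(a) $\|\mathbf W_a-\mathbf W_b\|^2\le\operatorname{dist}(a,b)$ for all nodes $a,b$.

(b) For $J\subseteq[n]$ and $j\in J$, let $\rho_j$ be the distance from $j$ to the nearest other node of $J\cup\{o\}$. Then $\sum_{j\in J}w_j\rho_j\le\Pi$. In particular, $\Pi\ge0$.

Intuitively, areas that are far apart can be pushed in and out of the shortage set independently. Shared volatility profits from this, so there cannot be many such areas. The next lemma shows that the areas can then be merged cheaply in $\ell$ rounds.

**Lemma 3** (*Chaining*). Let $A\subseteq[n]$, and let $\mathbf Y_j$, $j\in A$, be any orthogonal vectors with norms $\sigma_j$. With $Q=\sum_{j\in A}\sigma_j^2/w_j$,
$$\sum_{j\in A}\langle\mathbf Y_j,\mathbf V_j\rangle\le2\ell\sqrt{\Pi Q}.$$

## 4. Worst-case networks

We now analyse three networks, each showing a different kind of hidden dependence. In all of them $\mu_j=1$.

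### 4.1. Local warehouses with a hub

Every area has its own warehouse with one unit. A hub with $n\sigma$ units serves all areas, and $\sigma_j=\sigma\le1/4$.

**Proposition 4** (*Hub*). On this network, $L_{\rm ind}\le\sigma/2$ and $L_{\rm vol}\ge n\sigma/16$. Hence $L_{\rm vol}\ge nL_{\rm ind}/8$. For $n\ge4$ and $\sigma=1/n$, the reach is $2$.

Local surpluses cannot be moved, so the hub bears the sum of the local deficits. That sum rises with volatility even when the means stay fixed.

### 4.2. A chain

Warehouses $0,1,\dots,n$ hold one unit each, and area $j$ is served by warehouses $j-1$ and $j$. The reach is $2$.

**Proposition 5** (*Chain*). For $n\ge404$ and $\sigma_j=3\pi/(2\sqrt n\ln n)$, we have $L_{\rm unc}\ge\frac1{50}(\ln n)^2L_{\rm vol}$.

Thus, among plans with reach at most a fixed $\Delta\ge2$, the largest ratio $L_{\rm unc}/L_{\rm vol}$ is $\Theta(\log^2n)$.

### 4.3. Rows and columns

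The areas are the cells of a $k\times k$ grid, and $\sigma_j=1$. Each row and each column has a warehouse with $k/2$ units. The reach is $k$.

**Proposition 6** (*Grid*). On this network, $L_{\rm vol}\le17k$ and $L_{\rm unc}\ge k^{3/2}/5$. Moreover, for $\delta=1/(10\sqrt k)$,
$$L_{\rm unc}((1+\delta)y)\ge L_{\rm vol}(y)/(1700\,\delta).$$

Here $\varepsilon\le17/k$, while $L_{\rm unc}/M\ge\sqrt\varepsilon/21$ and $L_{\rm unc}/L_{\rm vol}\ge\sqrt\Delta/85$. So all three parts of Proposition 3 are tight up to their logarithmic factors, with $\kappa=1$ in part (c). The example also shows that Proposition 2 must depend on $\Delta$. The harmful demand vanishes on every cell that links two random halves of the warehouses, so the halves cannot help each other.

## 5. Extensions

### 5.1. Correlated demand

Suppose that the covariance matrix is $\mathrm{Diag}(\sigma^2)+\beta\beta^\top$, where $\beta\ge0$ and $\sigma_j^2+\beta_j^2\le\mu_j^2$. This includes a common correlation coefficient in $[0,1)$ with coefficients of variation at most one. The data of Zhang and Chen (2023) are generated from covariance matrices of this form.

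Let $L^\beta$ be the worst-case expected unmet demand for this covariance matrix, and let $L^\beta_{\rm sdp}$ be the corresponding value of (2). Let $L^\beta_{\rm vol}$ be the worst case over the following subclass: given a scenario, the demands are independent with mean vector $\mu+\tilde Z\beta$, where $\tilde Z$ is a function of the scenario with mean $0$ and variance $1$.

**Proposition 7** (*One common factor*). Under these assumptions,
$$L^\beta_{\rm vol}\le L^\beta\le L^\beta_{\rm sdp}\le83\,\Delta\,\ell^2L^\beta_{\rm vol}.$$

### 5.2. Design under a budget

Return to uncorrelated demand. Let $\mathcal Y$ be any set of admissible plans, for example those whose setup and holding costs fit a budget. Suppose that $\hat y$ minimizes $L_{\rm sdp}$ over $\mathcal Y$. Since $L_{\rm unc}(\hat y)\le L_{\rm sdp}(\hat y)$, Proposition 2 gives

$$L_{\rm unc}(\hat y)\le40\,\Delta(y)\,\ell^2L_{\rm unc}(y)\qquad\text{for every }y\in\mathcal Y,$$

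where $\Delta(y)$ is the reach of $y$. If $(1+\delta)y\in\mathcal Y$ for some $\delta\in(0,1]$, Proposition 3(a) gives the same inequality with the factor $\frac9{4\delta}\ln\frac3\delta$.

## 6. Conclusion

We studied the dependence that a diagonal covariance matrix leaves undetected in a relief network. It can multiply the worst-case unmet demand by order $n$, so zero correlation is a poor substitute for independence. Beyond shared volatility, the largest remaining effect is a factor $\Theta(\log^2n)$ for bounded reach, and on all networks it obeys a square-root law. The same upper bounds control the semidefinite relaxation.

Three questions remain open. We do not know whether the logarithms in Proposition 3 are necessary. For small coefficients of variation, we have not determined the dependence on the reach, for which our bounds leave a gap between $\sqrt\Delta$ and $\Delta$. Finally, our examples do not separate $L_{\rm sdp}$ from $L_{\rm unc}$, so the relaxation may be more accurate than we have proved.

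## Appendix A. Proofs

We write $g(d)=g(y,d)$ and $\tilde x=\tilde d-\mu$. We often use $(z-t)^+\le z^2/(4t)$ for $t>0$.

### A.1. Proof of Lemma 1

(a) Multiply each $\tilde d_j$ by an independent nonnegative factor with mean $1$ and second moment $(\mu_j^2+\sigma_j^2)/\mathbb E\tilde d_j^2$. This preserves the means and the (conditional) independence, and makes the variances exact. By Jensen's inequality it does not decrease $\mathbb Eg$.

(b) Use $\tilde d$ with probability $1/K$ and the constant $\mu$ otherwise. Then apply (a) and $g\ge0$.

(c) For $s\in\mathbb R_+^n$, let $\Phi(s)$ be the supremum of $\mathbb Eg$ under shared volatility with variances at most $s$. This function is finite, nonnegative and nondecreasing. It is concave, because mixing two such distributions preserves shared volatility and averages the variances. Let $\lambda\ge0$ be a supergradient at the interior point $\sigma^2$, and put $\alpha=\Phi(\sigma^2)-\sum_j\lambda_j\sigma_j^2$. Then $\Phi(s)\le\alpha+\lambda^\top s$ for all $s$, and $s=0$ gives $\alpha\ge0$.

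(d) Taking $S=\{j:d_j>\Delta\mu_j\}$ in (1) gives $g(d)\ge\sum_j(d_j-\Delta\mu_j)^+$. Let $H_j=2\Delta\mu_j$ and $h_j=\min\{\sigma_j^2/H_j,\mu_j\}\le H_j/2$. Independently for each $j$, let $\tilde d_j=\mu_j+H_j$ with probability $h_j/(H_j+h_j)$, and let $\tilde d_j=\mu_j-h_j$ otherwise. The mean is $\mu_j$ and the variance is $H_jh_j\le\sigma_j^2$. Therefore

$$L_{\rm ind}\ge\sum_j\frac{H_j}2\cdot\frac{h_j}{H_j+h_j}\ge\frac13\sum_jh_j\ge\frac B{6\Delta}.\qquad\square$$

### A.2. Proof of Proposition 1

Let $\tilde d$ be admissible for $L_{\rm unc}$, and let $1_j$ be the $j$th unit vector. Monotonicity and convexity give

$$g(\tilde d)\le\frac1n\sum_jg(\mu+n\tilde x_j^+1_j).$$

Define independent demands as follows. The demand of area $j$ is a copy of $\mu_j+n\tilde x_j^+$ with probability $1/(2n^2)$, a copy of $\mu_j-\tilde x_j^-$ with probability $1/(2n)$, and $\mu_j$ otherwise. It is nonnegative, has mean $\mu_j$ because $\mathbb E\tilde x_j^+=\mathbb E\tilde x_j^-$, and has variance at most $\sigma_j^2$.

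The event that area $j$ takes the first option and all others take the third has probability at least $(1-1/n)^{n-1}/(2n^2)\ge1/(6n^2)$. These events are disjoint, so

$$L_{\rm ind}\ge\frac1{6n^2}\sum_j\mathbb Eg(\mu+n\tilde x_j^+1_j)\ge\frac{\mathbb Eg(\tilde d)}{6n}.\qquad\square$$

### A.3. Proof of Lemma 2

(a) Orient an edge $ab$ so that $\mathbf Z=\mathbf W_a-\mathbf W_b\in\mathcal K$. For every node $c$, (R3) gives $0\le\langle\mathbf Z,\mathbf W_c\rangle\le\langle\mathbf Z,\mathbf e\rangle=p_a-p_b$. By (R2),

$$\|\mathbf W_a-\mathbf W_c\|^2-\|\mathbf W_b-\mathbf W_c\|^2=p_a-p_b-2\langle\mathbf Z,\mathbf W_c\rangle.$$

The absolute value of this difference is thus at most the length of $ab$. Summing along a shortest path that ends at $c$ proves (a).

(b) Take independent uniform signs $\tilde s_j$, $j\in J$, and define

$$\eta(a)=\sum_{j\in J}\tilde s_j\big(\rho_j/2-\operatorname{dist}(j,a)\big)^+.$$

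For distinct $j,k\in J$ we have $(\rho_j+\rho_k)/2\le\operatorname{dist}(j,k)$. So the open balls that support the summands are disjoint. If $a$ lies in the ball of $j$ and $b$ in that of $k\ne j$, then

$$|\eta(a)-\eta(b)|\le\operatorname{dist}(j,k)-\operatorname{dist}(j,a)-\operatorname{dist}(k,b)\le\operatorname{dist}(a,b).$$

For all other pairs only one summand matters. Hence $\eta$ is 1-Lipschitz. Also $\eta(o)=0$, and $\eta(j)=\tilde s_j\rho_j/2$ for $j\in J$.

Put $z_a=p_a+\eta(a)$. Since $|\eta(a)|\le p_a$, we have $z_a\in[0,2]$. The Lipschitz property gives $z_i\ge z_j$ on each road $(i,j)$, and clearly $\mathbb Ez_a=p_a$.

Let the scenario $\tilde t$ be uniform on $[0,2]$ and independent of the signs, and let $S=\{j\in[n]:z_j>\tilde t\}$. Then

$$\mathbb P(j\in S)=v_j/2,\qquad\mathbb P(i\in N(S))\le u_i/2.$$

Call $j\in J$ *active* if $|\tilde t-v_j|<\rho_j/2$. This has probability $\rho_j/2$, because $\rho_j\le v_j\le1$. Set $\tilde d_j=\mu_j+\tilde s_jw_j$ for active areas and $\tilde d_j=\mu_j$ for all others. As $w_j\le\mu_j$, this demand is nonnegative. It has shared volatility, with $\operatorname{Var}\tilde d_j=w_j^2\rho_j/2$ for $j\in J$.

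An active area belongs to $S$ exactly when $\tilde s_j=1$, so $\mathbb E[\tilde x_j1_{\{j\in S\}}]=w_j\rho_j/4$. By (1), Lemma 1(c) and $\lambda_jw_j\le1/4$,

$$\frac14\sum_{j\in J}w_j\rho_j-\frac F2\le\mathbb Eg(\tilde d)\le\alpha+\frac18\sum_{j\in J}w_j\rho_j.$$

Rearranging proves the inequality. The case $J=\emptyset$ gives $\Pi\ge0$. $\square$

### A.4. Proof of Lemma 3

Put $w_o=\infty$. We maintain a set $J\subseteq A$, and for each $j\in A$ a representative $r(j)\in J\cup\{o\}$ with $w_{r(j)}\ge w_j$. Initially $J=A$ and $r(j)=j$. Let

$$\Psi=\sum_{j\in A}\langle\mathbf Y_j,\mathbf W_{r(j)}\rangle.$$

We must bound the initial value of $\Psi$, and $\Psi=0$ once $J$ is empty. It suffices to describe a round that at least halves $|J|$ and changes $\Psi$ by at most $2\sqrt{\Pi Q}$, since $\ell$ such rounds empty $J$.

*Forming stars.* Order the pairs of $J\cup\{o\}$ by distance, breaking ties arbitrarily. For $k\in J$, let $\{k,k'\}$ be the first pair containing $k$, so that $\operatorname{dist}(k,k')=\rho_k$. The chosen pairs form a forest, because the last pair of a cycle is not the first pair of either endpoint.

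Colour the forest properly with two colours. Call the members of $J$ that have the colour more frequent in $J$ *senders*. The pairs $\{k,k'\}$ of the senders $k$ form disjoint stars whose centres are not senders. In each star keep a member of largest weight, and delete the others from $J$. This lowers $|J|$ by the number of senders, which is at least $|J|/2$.

*Updating representatives.* There are two steps. First, move the areas represented by each sender $k$ to $k'$. Second, in every star whose kept member $k$ is a sender, move all areas now at the centre $k'$ to $k$. Afterwards $w_{r(j)}\ge w_j$ holds again.

Every move carries a group $C$ of areas across a pair $\{k,k'\}$, where $w_j\le w_k$ for all $j\in C$. By orthogonality and Lemma 2(a), it changes $\Psi$ by at most

$$\Big(\sum_{j\in C}\sigma_j^2\Big)^{1/2}\rho_k^{1/2}\le\Big(\sum_{j\in C}\frac{\sigma_j^2}{w_j}\Big)^{1/2}(w_k\rho_k)^{1/2}.$$

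Within one step the groups are disjoint and the senders are distinct. By Cauchy–Schwarz and Lemma 2(b), each step changes $\Psi$ by at most $\sqrt{\Pi Q}$. $\square$

### A.5. Proof of Proposition 2

Apply Lemma 3 with $A=\{j:\sigma_j\le\mu_j\}$ and $\mathbf Y_j=\mathbf X_j$. For $j\notin A$ use $\langle\mathbf X_j,\mathbf V_j\rangle\le\mu_j$. Since $2\ell\sqrt{\Pi Q}\le\Pi/4+4\ell^2Q$ and $\Pi/4-F=2\alpha$, the objective of (2) is at most

$$2\alpha+4\ell^2\sum_{j\in A}\Big(4\lambda_j\sigma_j^2+\frac{\sigma_j^2}{\mu_j}\Big)+\sum_{j\notin A}\mu_j\le16\ell^2L_{\rm vol}+4\ell^2B.$$

Lemma 1(d) and $\Delta\ge1$ give the second inequality. $\square$

### A.6. Proof of Proposition 3

(a) Fix a feasible solution of (2). Let $\tau_j=\langle\mathbf D_j,\mathbf V_j\rangle/\mu_j\in[0,1]$, $T=\sum_j\mu_j\tau_j$ and $\nu_j=\mu_j^2/\sigma_j^2$. For $j\in\Gamma(i)$, (R3) gives $\mu_j(\tau_j-u_i)\le\langle\mathbf X_j,\mathbf U_i\rangle$. Bessel's inequality then yields

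$$\sum_{j\in\Gamma(i)}\nu_j\big((\tau_j-u_i)^+\big)^2\le\|\mathbf U_i\|^2=u_i.\tag{3}$$

Let $\gamma=\delta/(2+\delta)\le1/3$, and let the scenario $\tilde t$ be uniform on $[0,1]$. Call $j$ *active* if $\tilde t<(1-\gamma)\tau_j$, and in that case put $q_j=2\gamma\nu_j(\tau_j-\tilde t)$. Given $\tilde t$, choose the demands independently. An active area has demand $\mu_j(1+1/q_j)$ with probability $q_j/(1+q_j)$, and $0$ otherwise. An inactive area has demand $\mu_j$.

All conditional means equal $\mu_j$, and an active area has conditional variance $\mu_j^2/q_j$. Integrating over $\tilde t$ gives

$$\operatorname{Var}\tilde d_j\le K\sigma_j^2,\qquad K=\frac{\ln(1/\gamma)}{2\gamma}\ge1.$$

Let $S$ be the set of active areas with positive demand. Then $\mathbb E\,\tilde d(S)=(1-\gamma)T$. A union bound for $\tilde t>u_i$, together with (3), gives

$$\mathbb P(i\in N(S))\le u_i+\sum_{j\in\Gamma(i)}\int_{u_i}^12\gamma\nu_j(\tau_j-t)^+\,dt\le(1+\gamma)u_i.$$

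Since $(1+\gamma)/(1-\gamma)=1+\delta$, Lemma 1(b) and (1) show that

$$T-(1+\delta)y^\top u\le\frac K{1-\gamma}L_{\rm vol}(y)=\frac{(2+\delta)^2}{4\delta}\ln\Big(1+\frac2\delta\Big)L_{\rm vol}(y).$$

The left side is the objective of (2) for the plan $(1+\delta)y$. The coefficient on the right is at most $\frac9{4\delta}\ln\frac3\delta$.

(b) We have $(1+\delta)(T-y^\top u)=T-(1+\delta)y^\top u+\delta T$ and $T\le M$. So (a) gives

$$\frac{L_{\rm sdp}(y)}M\le\frac{9\varepsilon}{4\delta}\ln\frac3\delta+\delta\qquad(0<\delta\le1).$$

By Lemma 1(d), $0<\varepsilon\le1$. Take $\delta=\frac32\sqrt{\varepsilon\ln(3/\varepsilon)}\ge\varepsilon$. If $\delta\le1$, the right side is at most $2\delta$. Otherwise the claim follows from $L_{\rm sdp}\le M$.

(c) Here $B\ge\kappa^2M$, so $\varepsilon\ge\kappa^2/(6\Delta)$ by Lemma 1(d). Divide (b) by $\varepsilon$, and note that $\ln(3/\varepsilon)/\varepsilon$ is decreasing on $(0,1]$. $\square$

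### A.7. Proof of Proposition 4

On this network, $g(\tilde d)=(\sum_j\tilde x_j^+-n\sigma)^+$. Under independence, the sum has mean at most $n\sigma/2$ and variance at most $n\sigma^2$. Hence $\mathbb Eg\le n\sigma^2/(2n\sigma)=\sigma/2$.

For the lower bound, with probability $1/16$ let the $\tilde x_j$ be independent and uniform on $\{\pm4\sigma\}$, and otherwise let $\tilde x=0$. In the first scenario the sum has mean $2n\sigma$. Jensen's inequality gives $\mathbb Eg\ge n\sigma/16$. $\square$

### A.8. Proof of Proposition 5

Let $\theta=3/\ln n\le1/2$, so that the common variance is $\sigma^2=\pi^2\theta^2/(4n)$.

*Shared volatility.* Serve the areas from left to right, drawing on the left warehouse first. Let $b_j$ be the amount that area $j$ takes from warehouse $j$, with $b_0=0$, and put $z_j=b_{j-1}+\tilde x_j$. Then $b_j=\min\{1,z_j^+\}$, the shortage at $j$ is $(z_j-1)^+$, and

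$$b_j^2+2(z_j-1)^+\le z_j^2.$$

For independent demands, $\mathbb Ez_j^2=\mathbb Eb_{j-1}^2+\operatorname{Var}\tilde d_j$. Summing over $j$ gives $2\mathbb Eg\le\sum_j\operatorname{Var}\tilde d_j$. Averaging over scenarios,

$$L_{\rm vol}\le\frac{n\sigma^2}2=\frac{9\pi^2}{8\ln^2n}.$$

*Uncorrelated demand.* For $r\in[n]$ define $h^r\in\mathbb R^n$ by $h_j^r=1/(r-j+\frac12)$. The matrix $(h^r_j)$ is a section of a Toeplitz operator whose symbol has modulus $\pi$, so its norm is at most $\pi$. Therefore

$$R=\sigma^2I-\frac{\theta^2}{4n}\sum_rh^r(h^r)^\top\succeq0,\qquad\operatorname{tr}R\le n\sigma^2\le\frac{\pi^2}{16}<\frac34.$$

Write $R=\sum_k\pi_kf_kf_k^\top$ with unit eigenvectors $f_k$ and eigenvalues $\pi_k$. With probability $1/4$, let $\tilde x=\pm\theta h^r$ for a uniform $r$. With probability $\pi_k$, let $\tilde x=\pm f_k$. Otherwise let $\tilde x=0$. All signs are uniform. Then $|\tilde x_j|\le1$, the mean of $\tilde x$ is zero, and its covariance is $\sigma^2I$.

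With probability $1/8$ we have $\tilde x=\theta h^r$. The set $S=[r]$ has $r+1$ neighbours, so in this case

$$g\ge\theta\sum_{j\le r}h_j^r-1\ge\theta\ln(2r)-1.$$

The average of $\ln(2r)$ over $r\in[n]$ is at least $\ln(2n)-1$, so the average of the last bound is at least $1.8$. Hence $L_{\rm unc}\ge0.225$, and the ratio is at least $(\ln n)^2/50$. $\square$

### A.9. Proof of Proposition 6

*Uncorrelated demand.* Give the rows and columns independent uniform signs $\tilde s_a$ and $\tilde s'_b$, and let $\tilde d_{ab}=1+\tilde s_a\tilde s'_b$. These demands are nonnegative and uncorrelated, with mean and variance $1$.

Put $Z_1=\sum_a\tilde s_a$ and $Z_2=\sum_b\tilde s'_b$. Let $S_\pm$ be the set of cells whose two signs both equal $\pm1$. Then

$$\tilde d(S_\pm)=\tfrac12(k\pm Z_1)(k\pm Z_2),\qquad y(N(S_\pm))\le\tfrac k4\big(2k\pm(Z_1+Z_2)\big).$$

Hence $g\ge\frac k4|Z|+\frac12Z_1Z_2$, where $Z=Z_1+Z_2$. We have $\mathbb EZ_1Z_2=0$, and Hölder's inequality gives

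$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\sqrt{2k/3}.$$

So $L_{\rm unc}\ge k^{3/2}/5$.

*Shared volatility.* We show that independent demands with unit means and total variance $V$ satisfy

$$\mathbb Eg\le\sqrt V+16V/k.\tag{4}$$

The right side is concave in $V$, and $V$ averages to $k^2$ over scenarios. So (4) implies $L_{\rm vol}\le17k$.

In (1) it suffices to consider product sets $I\times J$. The objective is then at most $\tilde x(I\times J)-f(I,J)$, where

$$f(I,J)=\tfrac k2(|I|+|J|)-|I||J|=f(I^c,J^c).$$

If $|I|+|J|\le k$, then $f(I,J)\ge\frac k4(|I|+|J|)$. Otherwise the same bound holds for the complements, and we use

$$\tilde x(I\times J)=\tilde x_{\rm tot}-\sum_{a\notin I}R_a-\sum_{b\notin J}C_b+\tilde x(I^c\times J^c).$$

Here $\tilde x_{\rm tot}$, $R_a$ and $C_b$ are the total, row and column sums of $\tilde x$. In both cases

$$g\le|\tilde x_{\rm tot}|+\sum_a\big(-R_a-\tfrac k8\big)^++\sum_b\big(-C_b-\tfrac k8\big)^++G(\tilde x),$$

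where $G(x)=\max_{I,J}\{x(I\times J)-\frac k8(|I|+|J|)\}$. The first three terms have total expectation at most $\sqrt V+4V/k$.

To bound $G$, take independent $\xi_a,\xi_b'$ uniform on $[0,k/8]$, and let

$$H(x)=\mathbb E_\xi\max_{I,J}\{x(I\times J)-\xi(I)-\xi'(J)\}.$$

Then $G\le H$ and $H(0)=0$. Fix a cell $(a,b)$, all other entries of $x$, and all the random penalties except $\xi_a$ and $\xi'_b$. Split the maximum according to whether $a\in I$ and whether $b\in J$. It then equals a term free of $x_{ab}$ plus $(x_{ab}-\zeta)^+$, where

$$\zeta=\max\{c_1+\xi_a+\xi_b',\ c_2+\xi_a,\ c_3+\xi_b'\}$$

for constants $c_1,c_2,c_3$. Each of these three variables has density at most $8/k$, so $\zeta$ has density at most $24/k$. Thus $\partial H/\partial x_{ab}$ is $(24/k)$-Lipschitz in $x_{ab}$.

Replacing the independent mean-zero entry $\tilde x_{ab}$ by $0$ therefore lowers $\mathbb EH$ by at most $12\operatorname{Var}(\tilde x_{ab})/k$. Doing so for each cell in turn gives $\mathbb EH(\tilde x)\le12V/k$, which proves (4).

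*Stock margin.* The margin adds $\delta k^2=k^{3/2}/10$ units of stock, and so lowers $g$ by at most that amount. Hence $L_{\rm unc}((1+\delta)y)\ge k^{3/2}/10\ge L_{\rm vol}(y)/(1700\,\delta)$. $\square$

### A.10. Proof of Proposition 7

Only the last inequality needs proof. We first note that $L^\beta_{\rm vol}$ is unchanged if $\mathbb E\tilde Z^2$ and the expected conditional variances are only bounded above, by $1$ and $\sigma_j^2$. To supply the missing variances, add two scenarios of arbitrarily small probability. One has $\tilde Z=0$ and independent nonnegative demands. The other has $\tilde d=\mu+\tilde Z\beta$ with a mean-zero $\tilde Z\ge-1$. Since $g\ge0$, the loss in $\mathbb Eg$ is arbitrarily small. In particular, $L_{\rm vol}\le L_{\rm vol}^\beta$.

Fix a feasible solution of (2) for the new covariance matrix. The vectors $\mathbf X_j$ have Gram matrix $\mathrm{Diag}(\sigma^2)+\beta\beta^\top$. After enlarging the space, we can thus write $\mathbf X_j=\mathbf Y_j+\beta_j\mathbf Y_0$, where $\mathbf Y_0,\dots,\mathbf Y_n$ are orthogonal, $\|\mathbf Y_0\|=1$ and $\|\mathbf Y_j\|=\sigma_j$.

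The proofs of Lemmas 2 and 3 do not involve the $\mathbf D_j$. They therefore apply with $A=[n]$ and with the same $\alpha,\lambda$, defined from $L_{\rm vol}$. Using $\sigma_j\le\mu_j$,

$$\sum_j\langle\mathbf Y_j,\mathbf V_j\rangle-\frac F2\le\frac\Pi8+8\ell^2Q-\frac F2=\alpha+8\ell^2Q\le32\ell^2L_{\rm vol}+8\ell^2B\le80\Delta\ell^2L_{\rm vol}.\tag{5}$$

It remains to treat the common factor. Let $\tilde t$ be uniform on $[0,1]$, and put $S=\{j:v_j>\tilde t\}$, $\phi=\beta(S)$ and $\Lambda=(\mathbb E\phi^2)^{1/2}$. By (R3), $\langle\mathbf V_j,\mathbf V_k\rangle\le\min\{v_j,v_k\}$. Hence

$$\Big\langle\mathbf Y_0,\sum_j\beta_j\mathbf V_j\Big\rangle\le\Big\|\sum_j\beta_j\mathbf V_j\Big\|\le\Lambda.$$

Let $\tilde Z=2\phi/\Lambda$ on an independent event of probability $1/5$, and let $\tilde Z=-\mathbb E\phi/(2\Lambda)$ otherwise. If $\Lambda=0$, let $\tilde Z=0$. Then $\mathbb E\tilde Z=0$, $\mathbb E\tilde Z^2\le1$, and $\tilde d=\mu+\tilde Z\beta\ge0$.

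We have $\mathbb P(j\in S)=v_j$ and $\mathbb P(i\in N(S))\le u_i$. Using $S$ in (1) on the event of probability $1/5$ gives $L^\beta_{\rm vol}\ge(2\Lambda-F)/5$, that is,

$$\Lambda-\frac F2\le\frac52L^\beta_{\rm vol}.$$

Adding this to (5) bounds the objective of (2) by $83\Delta\ell^2L^\beta_{\rm vol}$. $\square$
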